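\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A Gap Theorem for the Uniform Stability of Generalized Multi-Source Weber Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper shows how the Minkowski function of a generalized Weber problem in $\R^n$, $n\ge2$, governs the response of optimal centers to data perturbation. We first treat one center, with estimates that are uniform in the number of demand points, for bounded and quantitatively non-collinear data. If the unit ball is a polytope, moving each demand point by at most $\delta$ moves the solution set by $O(\delta)$. For every other unit ball, symmetric or not, the worst displacement is at least a constant times $\delta^{2/3}$. The Euclidean norm attains this rate, and a differentiable norm attains it exactly when it is $2$-smooth and $2$-convex. Then we classify all norms using only $4n+2$ demand points. On non-collinear data the solution mapping is Lipschitz for polytopes, continuous but at best $2/3$-H\"older for strictly convex balls, and not everywhere inner semicontinuous in all remaining cases. Finally, the uniform lower bound is extended to global and local solutions with any number of centers.
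\end{abstract}

\section{Introduction}

Placing a facility so that its total distance to finitely many demand points is minimal is the oldest problem of location science, associated with the names of Fermat, Torricelli and Weber; see~\cite{DM,MSW}. When several facilities are placed and each demand point is served by a nearest one, we obtain the multi-source Weber problem, which is also a standard model of clustering. Demand points are rarely known exactly, so one wants to know how far optimal facilities can move when the data move.

For squared Euclidean distances, Cuong, Yao and Yen~\cite{CYY} obtained estimates of Lipschitz type. The \textit{generalized multi-source Weber problem} (GMWP), in which distance is measured by the Minkowski function of a convex body $F$, was studied in~\cite{LNTV}. Hai, Long, Nam and Yen~\cite{HLNY} proved that its optimal value is Lipschitz and that its global solution mapping is upper semicontinuous at pairwise distinct data. They also proved inner semicontinuity of the local solution mapping when $F$ is strictly convex and the clusters are disjoint and non-collinear. Target sets are treated in~\cite{LNTT}. These semicontinuity theorems provide no rates, and they leave open which choices of $F$ make the solutions more stable.

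The closest earlier result that we know is due to Bednov, Borodin and Chesnokova~\cite{BBC}, who continued a line of work begun by Kahane~\cite{Kahane} in the Euclidean plane. For one center, a norm, and an even number $m\ge4$ of points, they showed that the solution mapping has a Lipschitz selection on the whole data space if and only if $F$ is a polytope. This equivalence fails for odd $m$. The whole data space includes collinear configurations, near which even Euclidean solutions jump, so their theorem does not determine the behavior on the non-collinear data considered in~\cite{HLNY}. On such data, quadratic growth of the Euclidean objective (see, e.g.,~\cite{MS}) leads to the H\"older exponent $1/2$.

We prove that the possible rates have a gap. Let $\omega_{F,\lambda}(\delta)$ be the largest displacement of an optimal center caused by moving each demand point by at most $\delta$. Here the number of points is arbitrary, their diameter is at most $1$, and their mean distance from every line is at least $\lambda$. No separation between the points is required. Our main theorem states that, for every $F$ and all small $\lambda$,
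\[
\omega_{F,\lambda}(\delta)\ge c\,\min\big\{\delta^{2/3},\,N(F)^{1/(n-1)}\delta\big\}\qquad(0<\delta\le1),
\]
where $N(F)$ is the number of facets if $F$ is a polytope and $N(F)=\infty$ otherwise. Polytopes have the rate $\delta$, and the Euclidean ball has the rate $\delta^{2/3}$. Hence no Minkowski function has an optimal exponent strictly between $2/3$ and $1$. The lower bound assumes no smoothness, symmetry or strict convexity. Its proof shows that too much stability at a single scale allows one to halve, again and again, the deviation of the Minkowski function from linearity on balls of a fixed radius.

Section~\ref{sec2} collects the tools and formulates the problems. Section~\ref{sec3} contains the Lipschitz and H\"older upper bounds, and Section~\ref{sec4} proves the main theorem. In Section~\ref{sec5} we classify norms for a fixed number of demand points and identify the differentiable norms with the rate $\delta^{2/3}$. Several centers are treated in Section~\ref{sec6}, and closing comments appear in Section~\ref{sec7}.

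In the sequel $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\B[c;r]$ is the closed Euclidean ball with center $c$ and radius $r$. For a tuple $a=(a^1,\dots,a^m)$ of points of $\R^n$ we write $\|a\|_\infty=\max_i\|a^i\|$. The standard basis vectors and their negatives are denoted by $d_1,\dots,d_{2n}$; their convex hull contains $\B[0;1/n]$. We put $t_+=\max\{t,0\}$.

\section{Preliminary results and problem formulation}\label{sec2}

\subsection{Preliminary results}

Let $F\subset\R^n$ be compact and convex with $0\in\operatorname{int}(F)$, and let $F^\circ$ be its polar set. The Minkowski function of $F$ is
\[
\rho(z)=\rho_F(z)=\inf\{t\ge0\mid z\in tF\}=\max_{v\in F^\circ}\ip vz .
\]
Put $\|F\|=\max_{z\in F}\|z\|$ and $\kappa=\|F\|\|F^\circ\|\ge1$. Dilating $F$ changes no solution set, so \textit{we always assume that $\|F\|=1$}. Then $\|z\|\le\rho(z)\le\kappa\|z\|$, and $\rho$ is $\kappa$-Lipschitz. For $v\in F^\circ$ and $u,z\in\R^n$, define
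\[
\varphi_v(z)=\rho(z)-\ip vz,\qquad C_v=\{z\mid\varphi_v(z)=0\},
\]
\[
D(u,z)=\rho(u+z)+\rho(u-z)-2\rho(u).
\]
The facts in the first lemma follow directly from these definitions and will be used without comment.

\begin{lemma}
\begin{enumerate}[\rm(i)]
\item Each $\varphi_v$ is nonnegative, sublinear and $2\kappa$-Lipschitz, and $C_v$ is a closed convex cone containing no line.
\item $\partial\rho(u)=\{v\in F^\circ\mid u\in C_v\}$. If $v\in\partial\rho(u)$, then $D(u,z)=\varphi_v(u+z)+\varphi_v(u-z)$ and $\varphi_v(z+tu)\le\varphi_v(z)$ for all $t\ge0$.
\item $F$ is strictly convex if and only if $\dim C_v\le1$ for all $v\in F^\circ$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{hoffman}{\rm(See \cite{Hoffman})}
For every finite set $G\subset\R^n$ there is $H>0$ with the following property. If $\emptyset\ne G'\subset G$ and the set $P=\{x\mid\ip gx\le t_g\ \text{for all }g\in G'\}$ is nonempty, then
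\[
\dist(x,P)\le H\max_{g\in G'}\big(\ip gx-t_g\big)_+\quad\text{for all }x\in\R^n.
\]
\end{lemma}

The next lemma uses a touching paraboloid. This device, like the idea of iterating an improvement of flatness, is borrowed from elliptic regularity theory; see~\cite{CC}.

\begin{lemma}\label{touch}
If $v\in F^\circ$ and $\varphi_v\le\eta$ on $\B[u;t]$, then there is $u'\in\B[u;t/2]$ such that
\[
D(u',z)\le 8\eta\|z\|^2/t^2\quad\text{whenever }\|z\|\le t/2 .
\]
\end{lemma}

\begin{proof}
If $\eta=0$, take $u'=u$. Otherwise put $A=4\eta/t^2$, and let $u'$ maximize $\varphi_v-A\|\cdot-u\|^2$ on $\B[u;t]$. The maximum is nonnegative, so $\|u'-u\|\le t/2$. For $\|z\|\le t/2$, maximality gives
\[
\varphi_v(u'\pm z)\le\varphi_v(u')\pm2A\ip{u'-u}{z}+A\|z\|^2 .
\]
Adding these two inequalities proves the lemma.
\end{proof}

\subsection{Weber problems and their moduli of stability}

Let $I=\{1,\dots,m\}$ and $J=\{1,\dots,k\}$. For demand points $a=(a^1,\dots,a^m)\in\R^{nm}$, the GMWP is
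\begin{equation}\label{GMWP}
\min_{x\in\R^{nk}}\Big\{f(x,a)=\sum_{i\in I}\min_{j\in J}\rho(x^j-a^i)\Big\}.
\end{equation}
Its sets of global and local optimal solutions are denoted by $S(a)$ and $S_{loc}(a)$. For $k=1$ they coincide, and we write $W(a)$ for both. The mapping $W$ is \textit{inner semicontinuous} at $(a,x)$, where $x\in W(a)$, if $\dist(x,W(b))\to0$ as $b\to a$.

Weights will serve as a tool. For $w_i\ge0$ with $\sum_iw_i=1$, let $W(a,w)$ be the set of minimizers of $\sum_iw_i\rho(\cdot-a^i)$, and put
\[
\sigma(a,w)=\inf\Big\{\sum_{i\in I}w_i\dist(a^i,\mathcal L)\ \Big|\ \mathcal L\text{ is a line in }\R^n\Big\}.
\]
We write $\sigma(a)$ when all weights equal $1/m$.

\begin{lemma}\label{opt}{\rm(Cf.\ \cite{DM})}
\begin{enumerate}[\rm(i)]
\item If $v_i\in F^\circ$ and $\sum_iw_iv_i=0$, then for all $b$ and $x$,
\[
\sum_iw_i\rho(x-b^i)=\sum_iw_i\varphi_{v_i}(x-b^i)-\sum_iw_i\ip{v_i}{b^i}.
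\]
\item One has $x\in W(a,w)$ if and only if there are $v_i\in\partial\rho(x-a^i)$ with $\sum_iw_iv_i=0$. For such multipliers, $W(a,w)=\bigcap_{w_i>0}(a^i+C_{v_i})$.
\item $W(a,w)$ is nonempty and compact, and it lies within distance $(\kappa+1)\diam(a)$ of each $a^i$. It is upper semicontinuous in $(a,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) is immediate, and (ii) follows from (i) and the subdifferential sum rule. A minimizer $x$ exists by coercivity. Comparison with $a^1$ gives $\sum_iw_i\|x-a^i\|\le\kappa\diam(a)$, which implies the bound in (iii). Thus the mapping is locally bounded, and its graph is closed.
\end{proof}

\begin{Definition}
Let $\lambda>0$. A tuple $a$ is \textit{$\lambda$-regular} if $\diam(a)\le1$ and $\sigma(a)\ge\lambda$. For $\delta\in(0,1]$, the \textit{modulus of stability} of $F$ is
\[
\omega_{F,\lambda}(\delta)=\sup\,\dist(x,W(b)).
\]
The supremum is taken over all $m$, all $\lambda$-regular $a\in\R^{nm}$, all $x\in W(a)$ and all $b$ with $\|a-b\|_\infty\le\delta$, with the convention $\sup\emptyset=0$.
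\end{Definition}

\begin{remark}\label{scale}
One has $\sigma(a)>0$ exactly when the demand points are not collinear. So regularity is a quantitative form of condition (ii) in \cite[Theorem~5.7]{HLNY}. Since $W(ta)=tW(a)$ for $t>0$, replacing the bound on the diameter by another constant only changes the constants in our estimates.
\end{remark}

\section{Lipschitz and H\"older stability for one center}\label{sec3}

We begin with polytopes. For fixed $m$, the following theorem is a case of the Lipschitz dependence of linear programs on their right-hand sides~\cite{MSh}. We follow that argument and check that the constant does not depend on $m$.

\begin{theorem}\label{poly}
If $F$ is a polytope, there is $L_F$ such that $\dist(x,W(b))\le L_F\|a-b\|_\infty$ for all $m$, all $a,b\in\R^{nm}$ and all $x\in W(a)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{opt}, the optimal value at $a$ is the maximum of $-\sum_i\ip{v_i}{a^i}$ over the polytope $\{(v_i)\in(F^\circ)^m\mid\sum_iv_i=0\}$, and $W(a)=\bigcap_i(a^i+C_{v_i})$ for every maximizer. The segment from $a$ to $b$ splits into finitely many closed pieces, on each of which one vertex is a maximizer. It therefore suffices to treat the case where $a$ and $b$ have a common maximizer $(v_i)$.

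Let $Q$ be the vertex set of $F^\circ$. Write $v_i$ as a convex combination, with positive coefficients, of a set $Q_i\subset Q$. Then $C_{v_i}=\bigcap_{q\in Q_i}C_q$. Hence $W(b)$ is the set of all $y$ satisfying
\[
\ip{q'-q}{y}\le\min_{i:\,q\in Q_i}\ip{q'-q}{b^i}\qquad\Big(q'\in Q,\ q\in\bigcup_iQ_i\Big),
\]
and $W(a)$ has the same description with $a$ in place of $b$. A point of $W(a)$ violates each of these inequalities by at most $2\kappa\|a-b\|_\infty$. Apply Lemma~\ref{hoffman} with $G=Q-Q$.
\end{proof}

\begin{Definition}
We call $\rho$ \textit{$2$-smooth} if there is $\beta>0$ such that $D(u,z)\le\beta\|z\|^2$ for all unit vectors $u$ and all $z$. For $p\ge2$, we call $\rho$ \textit{$p$-convex} if there is $\alpha>0$ such that $D(u,z)\ge\alpha\|z\|^p$ for all unit vectors $u$ and all $z\perp u$ with $\|z\|\le1$.
\end{Definition}

Both properties hold, with $p=2$, when the boundary of $F$ is of class $C^2$ and has positive Gauss curvature.

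\begin{lemma}\label{curv}
\begin{enumerate}[\rm(i)]
\item $\rho$ is $2$-smooth if and only if there is $\mu>0$ such that
\begin{equation}\label{star}
\varphi_{v_1}(z)+\varphi_{v_2}(z)\ge\mu\|v_1-v_2\|^2\|z\|\quad\text{for all }v_1,v_2\in F^\circ,\ z\in\R^n .
\end{equation}
\item If $\rho$ is $p$-convex, there is $\alpha'>0$ with the following property. For $u\ne0$ and $v\in\partial\rho(u)$, one has $C_v=\R_+u$ and
$\varphi_v(z)\ge\alpha'R^{1-p}\dist(z,C_v)^p$ whenever $\|z\|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\rho$ be $2$-smooth, $\|z\|=1$, $v\in\partial\rho(z)$ and $v'\in F^\circ$. For every $y$,
\[
\ip{v'-v}{y}-\varphi_{v'}(z)=\ip{v'-v}{z+y}\le\varphi_v(z+y)\le\beta\|y\|^2 .
\]
The choice $y=(v'-v)/(2\beta)$ gives $\varphi_{v'}(z)\ge\|v'-v\|^2/(4\beta)$. Taking $v'=v_1$ and $v'=v_2$, we get~\eqref{star} with $\mu=1/(8\beta)$. Conversely, assume~\eqref{star}. If $\|u\|=1$, $v\in\partial\rho(u)$ and $v'\in\partial\rho(u+z)$, then
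\[
\varphi_v(u+z)=\ip{v'-v}{z}-\varphi_{v'}(u)\le\|v'-v\|\|z\|-\mu\|v'-v\|^2\le\|z\|^2/(4\mu).
\]
Adding the estimates for $z$ and $-z$ shows that $\rho$ is $2$-smooth.

(ii) By homogeneity, it suffices to prove $\varphi_v(z)\ge\alpha'\|z-u\|^p$ for unit vectors $u,z$. If $\ip uz\ge0$, the vectors $y=(u+z)/2$ and $d=(z-u)/2$ are orthogonal and $\|d\|\le\|y\|\le1$. Hence
\[
\varphi_v(z)\ge\varphi_v(z)+\varphi_v(u)-2\varphi_v(y)=D(y,d)\ge\alpha\|d\|^p .
\]
In particular, the cone $C_v$ equals $\R_+u$. So $\varphi_v(z)$ is positive, and thus bounded below, on the compact set of triples $(u,v,z)$ with $\ip uz\le0$.
\end{proof}

\begin{theorem}\label{holder}
Let $\rho$ be $2$-smooth and $p$-convex. Suppose that $\|a-b\|_\infty\le\delta\le1$ with $\delta>0$, and let $y\in W(b)$.
\begin{enumerate}[\rm(i)]
\item If $a$ is $\lambda$-regular and $x\in W(a)$, then $\|x-y\|\le C\delta^{2/(p+1)}$, where $C$ depends only on $F$ and $\lambda$.
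\item For arbitrary $a$, one has $\dist(y,W(a))\le C\delta^{2/(p+1)}$, where $C$ depends only on $F$ and $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(v_i)$ and $(v_i')$ be multipliers for $a$ and $b$ as in Lemma~\ref{opt}(ii). Take $x\in W(a)$, and put $h=\|x-y\|$, $z_i=x-a^i$ and $z_i'=y-b^i$. We may assume that $h\ge2\delta$, so that $\|z_i\|+\|z_i'\|\ge h/2$. Set
\[
E=\frac1m\sum_i\big(\varphi_{v_i}(z_i')+\varphi_{v_i'}(z_i)\big),\qquad
\Delta=\Big(\frac1m\sum_i\|v_i-v_i'\|^2\Big)^{1/2}.
\]
Since both families of multipliers sum to zero,
\[
E=\frac1m\sum_i\ip{v_i-v_i'}{z_i-z_i'}=\frac1m\sum_i\ip{v_i-v_i'}{b^i-a^i}\le\delta\Delta .
\]
On the other hand, \eqref{star} gives $E\ge\mu h\Delta^2/2$. Therefore
\begin{equation}\label{energy}
E\le 2\delta^2/(\mu h).
\end{equation}

(i) By Lemma~\ref{opt}(iii), all $z_i$ and $z_i'$ have norm at most $R=3(\kappa+1)$. Let $\mathcal L$ be the line through $x$ and $y$. If $z_i\ne0$, computing the area of the triangle $a^i,x,y$ in two ways gives
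$\|z_i\|\dist(y-a^i,\R z_i)=h\dist(a^i,\mathcal L)$. Lemma~\ref{curv}(ii) then yields
\[
\varphi_{v_i}(z_i')\ge\alpha'R^{1-p}\big(h\dist(a^i,\mathcal L)/R-\delta\big)_+^p ,
\]
and this is trivially true if $z_i=0$. By Jensen's inequality, $E\ge\alpha'R^{1-p}(\lambda h/R-\delta)_+^p$. In view of~\eqref{energy}, either $h\le2R\delta/\lambda$ or $h^{p+1}\le C\delta^2$.

(ii) Let $x$ be the point of $W(a)$ nearest to $y$. Each $C_{v_i}$ is a ray or $\{0\}$. In both cases $\varphi_{v_i}(z_i')\ge c\dist(z_i',C_{v_i})^p$, where $c>0$ depends only on $F$ and $a$. The sets $a^i+C_{v_i}$ are fixed polyhedra with intersection $W(a)$, so Lemma~\ref{hoffman} gives
\[
h\le H\max_i\dist(y-a^i,C_{v_i})\le H\big(\delta+(mE/c)^{1/p}\big).
\]
By~\eqref{energy}, either $h\le2H\delta$ or $h^{p+1}\le C\delta^2$.
\end{proof}

The next example shows that the exponent is exact for every $p\ge2$.

\begin{example}\label{lp}
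Let $\rho(z)=n^{1/2-1/p}(\sum_l|z_l|^p)^{1/p}$ with $p\ge2$. It is $2$-smooth because it is of class $C^2$ away from the origin. Clarkson's inequality~\cite{Clarkson} states that $\rho(\frac{x+y}2)^p+\rho(\frac{x-y}2)^p\le1$ when $\rho(x)=\rho(y)=1$. It gives $\varphi_v(y)\ge\frac2p\rho(\frac{x-y}2)^p$ for $v\in\partial\rho(x)$. Taking $x=u/\rho(u)$ and $y=(u+z)/\rho(u+z)$ with $z\perp u$, we see that $\rho$ is $p$-convex.

Now fix $u=(1,\dots,1)/\sqrt n$, $\xi=(1,0,\dots,0)$ and a unit vector $e\perp u$. Then $u\in\partial\rho(u)$, and $D(\xi,su)\le\gamma s^p$ for some $\gamma$ and all $s\in[0,1]$. Consider
\[
a=(0,0,u,u,-\xi,\xi),\qquad b=(\delta e,-\delta e,u,u,-\xi,\xi).
\]
The tuple $a$ is not collinear, and $0\in W(a)$. Up to a constant, the objective at $b$ is
\[
\Psi(x)=\varphi_u(x-\delta e)+\varphi_u(x+\delta e)+2\varphi_u(u-x)+D(\xi,x).
\]
For $s=\delta^{2/(p+1)}$ we have $\Psi(su)\le\beta\delta^2/s+\gamma s^p=(\beta+\gamma)\delta^2/s$. Since $\rho\ge\|\cdot\|$, we also have
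\[
\Psi(x)\ge2\sqrt{\ip ux^2+\delta^2}-2\ip ux\ge\frac{\delta^2}{\|x\|+\delta}.
\]
Thus $\|x\|\ge s/(\beta+\gamma)-\delta$ for every $x\in W(b)$. By Theorem~\ref{holder} and Remark~\ref{scale}, $\omega_{F,\lambda}(\delta)$ has the exact order $\delta^{2/(p+1)}$ for all small $\lambda$.
\end{example}

\section{The stability gap for arbitrary Minkowski functions}\label{sec4}

Recall that $N(F)$ is the number of facets if $F$ is a polytope, and $N(F)=\infty$ otherwise. Put
\[
g_F(\delta)=\min\big\{\delta^{2/3},\,N(F)^{1/(n-1)}\delta\big\}.
\]
We can now state the main theorem of the paper.

\begin{theorem}\label{main}
There are $\lambda_0,c\in(0,1)$, depending only on $n$ and $\kappa$, with the following property. For every $\delta\in(0,1]$ there exist $m$ and $\lambda_0$-regular tuples $a,b\in\R^{nm}$, each consisting of pairwise distinct points, such that $\|a-b\|_\infty\le\delta$ and
\[
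\|x-y\|\ge c\,g_F(\delta)\quad\text{for all }x\in W(a),\ y\in W(b).
\]
\end{theorem}

In Example~\ref{lp}, splitting a multiple demand point pushes the center along a ray, and the distant points resist. Both effects come from the curvature of $F$. For a general body the push may be arbitrarily weak at the given scale. We shall show that a weak push produces directions of still weaker resistance, and then repeat the argument with the distant points placed in those directions.

Fix the constants
\[
\tau=\frac1{8\kappa},\qquad M=24\kappa,\qquad\Lambda=192n^3 .
\]
Choose unit vectors $c_1,\dots,c_\ell$, with $\ell$ depending only on $n$ and $\kappa$, such that each unit vector lies within $\tau$ of one of them. Put $\lambda_1=1/(8\kappa\ell)$ and $\lambda_0=\lambda_1/24$.

\begin{Definition}
\begin{enumerate}[(i)]
\item A pair $(a,w)$ is \textit{admissible} if all $a^i$ lie in $\B[0;2]$, $\sigma(a,w)\ge\lambda_1$ and $0\in W(a,w)$. For $\delta,h>0$, \textit{property $P(\delta,h)$} means that $W(b,w)\cap\B[0;h]\ne\emptyset$ whenever $(a,w)$ is admissible and $\|a-b\|_\infty\le\delta$.
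\item A \textit{frame} is a family $(u_j,v_j)_{j=1}^\ell$ with $u_j\in\B[c_j;\tau]$ and $v_j\in\partial\rho(u_j)$. Its \textit{defect at radius $s$} is $\max_j\max_{\B[u_j;s]}\varphi_{v_j}$.
\item A ball $\B[u;t]$ is \textit{$\eta$-flat} if $\varphi_v\le\eta$ on it for some $v\in\partial\rho(u)$.
\end{enumerate}
\end{Definition}

Every frame satisfies
\begin{equation}\label{frame}
\B[0;\tfrac12]\subset\operatorname{conv}\{v_1,\dots,v_\ell\},\qquad
\max_j\dist(-u_j,\mathcal L)\ge\tfrac34\ \text{ for every line }\mathcal L .
\end{equation}
Indeed, for each unit vector $e$ there is $j$ with $\|e-u_j\|\le2\tau$. Then $\ip{v_j}{e}\ge\rho(u_j)-2\kappa\tau\ge1/2$, which proves the inclusion. Also $\ip e{-u_j}\le-3/4$. Choosing $e$ so that $\ip e\cdot$ is constant and nonnegative on $\mathcal L$ proves the inequality.

The following lemma turns stability into information about $\rho$.

\begin{lemma}\label{test}
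Assume $P(\delta,h)$, and put $r=Mh$ and $\theta=\delta/r$. Suppose that $r\le1$ and that some frame has defect at most $\varepsilon\ge0$ at radius $3r$. Let $\|u\|\le2$ and $v\in\partial\rho(u)$, and define
\[
\eta=\frac{5\kappa\varepsilon}{r},\qquad\Phi_\theta(z)=\frac1{2n}\sum_{i=1}^{2n}\varphi_v(z+\theta d_i).
\]
Then there is $\bar z\in\B[u;1/M]$ such that
\begin{enumerate}[\rm(i)]
\item $\Phi_\theta(\bar z)\le\Phi_\theta(z)+\eta$ for all $z\in\B[u;3]$;
\item $\Phi_\theta(\bar z)\le\Phi_\theta((1+T)u)+T\eta$ for all $T\ge1$;
\item $\varphi_v\le2n\Phi_\theta(\bar z)$ on $\B[\bar z;\theta/n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $-v-\frac1\ell\sum_jv_j$ has norm at most $2\kappa$. By~\eqref{frame}, it is $4\kappa$ times a convex combination of the $v_j$. So there are $t_j\ge1/\ell$ with
\[
v+\sum_jt_jv_j=0,\qquad\sum_jt_j=1+4\kappa\le5\kappa .
\]
Let $a$ consist of $2n$ copies of $-ru$, each of mass $1/(2n)$, and of the points $-u_j$ with masses $t_j$. Divide by the total mass, which is at most $6\kappa$, to obtain weights $w$. By Lemma~\ref{opt}(ii) and~\eqref{frame}, the pair $(a,w)$ is admissible.

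Let $b$ be obtained by moving the copies of $-ru$ to the points $-ru-\delta d_i$. By Lemma~\ref{opt}(i), $W(b,w)$ is the set of minimizers of
\[
r\,\Phi_\theta(u+x/r)+\sum_jt_j\varphi_{v_j}(u_j+x).
\]
The last sum lies between $0$ and $5\kappa\varepsilon=r\eta$ when $\|x\|\le3r$. By $P(\delta,h)$, there is a minimizer $\bar x$ with $\|\bar x\|\le h$. Then $\bar z=u+\bar x/r$ lies in $\B[u;1/M]$ and satisfies (i).

For (ii), apply (i) to $z=(1-\frac1T)\bar z+\frac1T(1+T)u$, which satisfies $\|z-u\|\le1/M+\|u\|\le3$, and use the convexity of $\Phi_\theta$. Assertion (iii) holds because $\B[\bar z;\theta/n]$ lies in the convex hull of the points $\bar z+\theta d_i$.
\end{proof}

\begin{proposition}\label{rigid}
Put $c_*=1/(7200\,n^2\kappa^{4/3})$. If $P(\delta,h)$ holds for some $\delta\le1$ and $h\le c_*\delta^{2/3}$, then $F$ is a polytope and $N(F)\le(384\,n\kappa h/\delta)^{n-1}$.
\end{proposition}

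\begin{proof}
We first note that $h\ge\delta$. To see this, give each point $-c_j$ the weight $1/(4\kappa\ell)$ and put the remaining weight, at least $3/4$, at the origin. This pair is admissible and has the origin as its only solution. Translating the data by $\delta$ translates the solution by $\delta$.

With $r$ and $\theta$ as in Lemma~\ref{test}, we therefore have
\begin{equation}\label{small}
\theta\le\frac1M,\qquad\frac r{\theta^2}=\frac{r^3}{\delta^2}\le\frac1{300^3n^6\kappa}\le\frac1{720\kappa\Lambda^2}.
\end{equation}
In particular, $3r\le\theta/(2\Lambda)\le1$. All defects below are taken at radius $3r$. The frames form a compact set, so some frame has the least defect $\varepsilon$. Suppose that $\varepsilon>0$, and put $\eta=5\kappa\varepsilon/r$. We reach a contradiction through two claims.

\begin{claim}\label{double}
If $\B[u;t]$ is $\eta$-flat, $\|u\|\le2$ and $0<t\le\theta/\Lambda$, then there is an $\eta$-flat ball $\B[u';2t]$ with $\|u'-u\|\le2\Lambda t/(M\theta)$.
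\end{claim}

Indeed, let $v\in\partial\rho(u)$ satisfy $\varphi_v\le\eta$ on $\B[u;t]$. Take $\bar z$ from Lemma~\ref{test}, and put $T=\theta/t\ge\Lambda$. By homogeneity, $\Phi_\theta((1+T)u)\le(1+T)\eta$. Assertions (ii) and (iii) of that lemma give $\Phi_\theta(\bar z)\le3T\eta$ and
\[
\varphi_v\le6nT\eta\quad\text{on }\B[\bar z;\theta/n].
\]
Contract this ball towards $u$ with the ratio $s=\Lambda/T\le1$. Since $\varphi_v$ is convex and $\varphi_v(u)=0$,
\[
\varphi_v\le6n\Lambda\eta\quad\text{on }\B\big[u+s(\bar z-u);\,\Lambda t/n\big].
\]
Lemma~\ref{touch} provides a point $u'$ in the last ball with
\[
D(u',z)\le\frac{48n^3\eta}{\Lambda t^2}\|z\|^2=\frac{\eta\|z\|^2}{4t^2}\quad\text{for }\|z\|\le\frac{\Lambda t}{2n}.
\]
Thus $\B[u';2t]$ is $\eta$-flat. Moreover, $\|u'-u\|\le s/M+s\theta/n\le2s/M$, as claimed.

\begin{claim}\label{halve}
There is a frame with defect at most $\varepsilon/2$.
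\end{claim}

Indeed, fix $j$. For a large integer $q$, the ball $\B[c_j;2^{-q}\theta/\Lambda]$ is $\eta$-flat, because every $\varphi_v$ is $2\kappa$-Lipschitz. Apply Claim~\ref{double} to it $q$ times in succession. The center moves in total by at most
\[
\frac2M\big(2^{-q}+\dots+2^{-1}\big)\le\frac2M,
\]
so it stays in $\B[0;2]$. We obtain an $\eta$-flat ball of radius $\theta/\Lambda$ whose center is within $2/M$ of $c_j$. Lemma~\ref{touch} gives a point $u_j'$ in this ball, hence within $3/M=\tau$ of $c_j$, such that for $\|z\|\le3r$,
\[
D(u_j',z)\le\frac{8\eta\Lambda^2\cdot9r^2}{\theta^2}=360\kappa\Lambda^2\,\frac r{\theta^2}\,\varepsilon\le\frac\varepsilon2\quad\text{(by \eqref{small})}.
\]
With any $v_j'\in\partial\rho(u_j')$, the family $(u_j',v_j')$ is the required frame.

Claim~\ref{halve} contradicts the minimality of $\varepsilon$. Hence $\varepsilon=0$, and Lemma~\ref{test} holds with $\eta=0$.

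Now let $u$ be a unit vector at which $\rho$ is differentiable, and let $v=\nabla\rho(u)$. Then
\[
\Phi_\theta((1+T)u)=\frac{1+T}{2n}\sum_{i=1}^{2n}\varphi_v\Big(u+\frac{\theta d_i}{1+T}\Big)\to0\quad\text{as }T\to\infty .
\]
By Lemma~\ref{test}(ii) and (iii), the cone $C_v$ contains a ball $\B[\bar z;\theta/n]$ with $1/2\le\|\bar z\|\le2$. It therefore contains a ball of radius $t=\theta/(2n)$ centered on the unit sphere. Balls belonging to different gradients $v,v'$ have disjoint interiors, since $C_v\cap C_{v'}$ lies in a hyperplane. Comparing volumes, we find that the number of gradients of $\rho$ is at most
\[
\frac{(1+t)^n-(1-t)^n}{t^n}\le n2^nt^{1-n}\le\Big(\frac8t\Big)^{n-1}=\Big(\frac{384\,n\kappa h}{\delta}\Big)^{n-1}.
\]
On the dense set where it is differentiable, $\rho$ equals the maximum of the corresponding linear functions. By continuity this holds everywhere, and the proof is complete.
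\end{proof}

It remains to remove the weights and the repeated points.

\begin{lemma}\label{unweight}
Suppose that $\delta\le\lambda_1/4$ and that $P(\delta,h)$ fails. Then there are $\lambda_0$-regular tuples $a,b$, each consisting of pairwise distinct points, such that $\|a-b\|_\infty\le\delta$ and $\|x-y\|>h/6$ for all $x\in W(a)$ and $y\in W(b)$.
\end{lemma}

\begin{proof}
Take an admissible $(a,w)$ and $b$ with $\|a-b\|_\infty\le\delta$ and $W(b,w)\cap\B[0;h]=\emptyset$. Append the origin to both tuples with a small positive weight, and renormalize. The first solution set becomes $\{0\}$. By Lemma~\ref{opt}(iii), the second still misses $\B[0;h]$. So the two compact solution sets are more than $h$ apart, and by the same lemma this persists under small changes of weights and points.

Replace the weights by nearby positive rational numbers $m_i/m$, and repeat the $i$th point $m_i$ times. The weights are now equal. Next, add to corresponding points of $a$ and $b$ a common small vector, chosen so that the points of each tuple become pairwise distinct. If all changes are small enough, then both tuples lie in $\B[0;3]$ and $\sigma(a)\ge\lambda_1/2$. Consequently $\sigma(b)\ge\sigma(a)-\delta\ge\lambda_1/4$. Dividing all points by $6$ finishes the proof.
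\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\delta_1=\lambda_1\delta/4$ and $h=c_*g_F(\delta_1)$. If $P(\delta_1,h)$ held, Proposition~\ref{rigid} would give $N(F)<\infty$ and $N(F)\le(384\,n\kappa c_*)^{n-1}N(F)$. This is impossible, since $384\,n\kappa c_*<1$. So Lemma~\ref{unweight} applies to $\delta_1$ and $h$. As $h/6\ge c_*\lambda_0g_F(\delta)$, the theorem holds with $c=c_*\lambda_0$.
\end{proof}

Theorems~\ref{poly} and~\ref{main}, together with Example~\ref{lp}, give the announced gap.

\begin{corollary}\label{gap}
For $0<\lambda\le\lambda_0$, the following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item $F$ is a polytope;
\item $\omega_{F,\lambda}(\delta)=O(\delta)$;
\item $\liminf_{\delta\downarrow0}\delta^{-2/3}\omega_{F,\lambda}(\delta)=0$.
\end{enumerate}
For every $\nu\in(0,2/3]$ there is a norm whose modulus of stability has the exact order $\delta^\nu$ for all small $\lambda$. For $\nu=2/3$ one can take the Euclidean norm.
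\end{corollary}

\begin{remark}
Theorem~\ref{main} separates the whole solution sets, so no rule for selecting among optimal centers can improve the rate. For polytopes it gives $L_F\ge c\,N(F)^{1/(n-1)}$. Thus approximating a curved body by polytopes restores Lipschitz stability only with constants that tend to infinity.
\end{remark}

\section{Stability analysis for norms}\label{sec5}

In Theorem~\ref{main} the number $m$ may depend on $\delta$ and $F$. For norms it can be fixed in advance. Throughout this section we assume that $F=-F$.

We use the classical \textit{metric segments} (see~\cite{MSW})
\[
Z(y,y')=\{x\mid\rho(x-y)+\rho(y'-x)=\rho(y'-y)\}.
\]
For every $v\in\partial\rho(y'-y)$, one has $Z(y,y')=(y+C_v)\cap(y'-C_v)$. If the demand points are grouped into pairs whose metric segments have a common point, the triangle inequality shows that the solution set is the intersection of these segments.

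\begin{theorem}\label{tri}
Let $\rho$ be a norm, let $m=4n+2$, and let $\Omega\subset\R^{nm}$ be the set of non-collinear tuples.
\begin{enumerate}[\rm(i)]
\item If $F$ is a polytope, then $W$ is Lipschitz with respect to the Hausdorff distance.
\item If $F$ is strictly convex, then $W$ is single-valued and continuous on $\Omega$. There is a compact set $K\subset\Omega$ which contains, for every small $\delta>0$, tuples $a,b$ with
\[
\|a-b\|_\infty\le\delta\quad\text{and}\quad\|W(a)-W(b)\|\ge\frac{\delta^{2/3}}{128n^3}.
\]
\item In all other cases, there are $a\in\Omega$ and $x\in W(a)$ such that $W$ is not inner semicontinuous at $(a,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) is contained in Theorem~\ref{poly}.

(ii) On $\Omega$ the objective is strictly convex \cite[Lemma~5.6]{HLNY}, so $W$ is single-valued, and it is continuous by Lemma~\ref{opt}(iii). Put
\[
T=64n^3,\qquad r=\delta^{2/3}/T,\qquad\theta=\delta/r=T\delta^{1/3},
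\]
so that $r=\theta^2/T^3$. Let $\delta$ be so small that $\theta\le1$. Call a unit vector $u$ \textit{$A$-good} if $D(u,z)\le A\|z\|^2$ for $\|z\|\le\theta/(4n)$.

For non-parallel unit vectors $u,\xi$, let $a(u,\xi)$ consist of $2n$ copies of the pair $(-ru,u)$, followed by the pair $(-\xi,\xi)$. Its solution is $0$. Let $b(u,\xi)$ be obtained by moving the copies of $-ru$ to the points $-ru-\delta d_i$.

\begin{claim}\label{good}
Suppose that $u$ and $\xi$ are $A$-good, $v\in\partial\rho(u)$, and the solution $\bar x$ at $b(u,\xi)$ satisfies $\|\bar x\|\le r/2$. Then there are an $(A/2)$-good vector $u'$ and $v'\in\partial\rho(u')$ with $\|v'-v\|\le A\theta$.
\end{claim}

Indeed, up to a constant, the objective at $b(u,\xi)$ is
\[
\sum_{i=1}^{2n}\varphi_v(x+ru+\delta d_i)+2n\varphi_v(u-x)+D(\xi,x).
\]
Both $\theta/(1+T)$ and $Tr$ are at most $\theta/(4n)$. So the value at $x=Tru$ is at most $nAr\theta^2/T+AT^2r^2\le r\eta$, where $\eta=2nA\theta^2/T$. It follows that $\varphi_v\le\eta$ on $\B[\bar z;\theta/n]$, where $\bar z=u+\bar x/r$. Lemma~\ref{touch} gives $y\in\B[\bar z;\theta/(2n)]$ with $D(y,z)\le A\|z\|^2/4$ for $\|z\|\le\theta/(2n)$. Since $0<\|y\|\le2$, the vector $u'=y/\|y\|$ is $(A/2)$-good. For $v'\in\partial\rho(y)=\partial\rho(u')$ and $\|z\|\le\theta/(2n)$, we have $\ip{v'-v}{z}\le\varphi_v(y+z)-\varphi_v(y)\le\eta$. Hence $\|v'-v\|\le2n\eta/\theta\le A\theta$, which proves the claim.

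Apply Lemma~\ref{touch} to balls of radius $1/4$ around two orthogonal unit vectors, and normalize. This yields $A_0$ and non-parallel unit vectors $u_0,\xi_0$ that are $A_0$-good for all small $\delta$. Choose compact neighborhoods $U,U'$ of $u_0,\xi_0$ in the unit sphere such that no vector of $U$ is parallel to a vector of $U'$. Put $\Gamma=(U\times U')\cup(U'\times U)$. Let $K$ be the set of tuples in $\B[0;2]^m$ whose last three points are $u,-\xi,\xi$ with $(u,\xi)\in\Gamma$. This is a compact subset of $\Omega$.

Fix subgradients of $\rho$ at $u_0$ and $\xi_0$. By strict convexity and compactness, a unit vector having a subgradient sufficiently close to the first lies in $U$, and similarly for the second and $U'$. Let $\delta$ be so small that the distance $2A_0\theta$ is sufficiently close in this sense.

Suppose that $\|W(b(u,\xi))\|\le r/2$ for all $(u,\xi)\in\Gamma$. Starting from $u_0,\xi_0$, apply Claim~\ref{good} to $(u_q,\xi_q)$ and to $(\xi_q,u_q)$ to obtain $u_{q+1}$ and $\xi_{q+1}$. The subgradients move in total by at most $2A_0\theta$, so the pairs remain in $\Gamma$ and the process never stops. The vector $u_q$ is $2^{-q}A_0$-good. Thus a cluster point of $(u_q)$ is $0$-good, and some cone $C_v$ contains a ball. This contradicts strict convexity. Hence $\|W(b(u,\xi))\|>r/2=\delta^{2/3}/(128n^3)$ for some $(u,\xi)\in\Gamma$.

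(iii) Choose $v\in F^\circ$ for which $\dim C_v$ is maximal. This dimension is at least $2$. We distinguish two cases.

\textbf{Case 1: $\dim C_v<n$.} Let $X=\operatorname{span}C_v$ and $e\notin X$. Take linearly independent $z_1,z_2$ in the relative interior of $C_v$. Let $a$ consist of $2n$ copies of the pair $(-z_1,z_1)$ and the pair $(-z_2,z_1)$. Then $a\in\Omega$ and $0\in W(a)$. Obtain $b$ by moving $-z_2$ to $-z_2-\delta e$, where $\delta>0$. All metric segments contain $z_1$, so
\[
W(b)=Z(-z_1,z_1)\cap Z(-z_2-\delta e,z_1)\subset X .
\]
Let $x\in W(b)$. Some cone $C_{v'}$ contains both $z_1-x$ and the vector $x+z_2+\delta e\notin X$. Suppose that $z_1-x$ lies in the relative interior of $C_v$. Then $\varphi_{v'}$, which is linear and nonnegative on $C_v$, vanishes on all of $C_v$. This gives $\dim C_{v'}>\dim C_v$, a contradiction. So $W(b)$ misses a neighborhood of $0$ that does not depend on $\delta$.

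\textbf{Case 2: $\dim C_v=n$.} As $F$ is not a polytope, it has pairwise distinct extreme points $u_q$ converging to a boundary point $u$. By extremality, $Z(0,u_q)$ is the ordinary segment from $0$ to $u_q$. Choose $\xi$ not parallel to $u$ with $\B[\xi;1]\subset C_v$. Then $Z(-\xi,\xi)\supset\B[0;1]\supset F$. Let $a$ consist of two copies of the pair $(0,u)$ and $2n-1$ copies of $(-\xi,\xi)$. Then $a\in\Omega$ and $u\in W(a)$. Replacing the first two pairs by $(0,u_q)$ and $(0,u_{q+1})$ gives tuples $b_q\to a$ with $W(b_q)=\{0\}$.
\end{proof}

\begin{remark}
Assertion (iii) provides a converse to \cite[Theorem~5.7]{HLNY}. Among norms that are not polyhedral, the strict convexity assumed there is necessary for inner semicontinuity on non-collinear data, already for $k=1$. In comparison with~\cite{BBC}, the instabilities in (ii) and (iii) occur away from collinear tuples, and they rule out every H\"older exponent above $2/3$ for the mapping $W$.
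\end{remark}

Our second result in this section identifies the differentiable norms that attain the best rate allowed by Theorem~\ref{main}.

\begin{theorem}\label{equality}
Let $\rho$ be a norm that is differentiable on $\R^n\setminus\{0\}$. Then $\omega_{F,\lambda}(\delta)=O(\delta^{2/3})$ for every $\lambda>0$ if and only if $\rho$ is $2$-smooth and $2$-convex.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{holder}(i). We prove necessity in two steps.

\textbf{Step 1: $\rho$ is $2$-smooth.} By Lemma~\ref{unweight}, there is $C_0$ such that $P(\delta,C_0\delta^{2/3})$ holds for all small $\delta$. In Lemma~\ref{test} we then have $r=(MC_0)^3\theta^2$, and $\theta$ runs through all small positive numbers. Applying Lemma~\ref{touch} to the balls $\B[c_j;\tau]$ gives one frame whose defect at radius $3r$ is $O(r^2)$. So we may take $\eta=C_1\theta^2$.

Let $v\in\operatorname{bd}(F^\circ)$. Then $v=\nabla\rho(u)$ for some unit vector $u$. Let $z_\theta$ be the point given by Lemma~\ref{test}, and put $\psi(\theta)=\Phi_\theta(z_\theta)/\theta$. Assertion (i) of that lemma with $z=u$ shows that $\psi(\theta)\to0$ as $\theta\to0$. With $z=2z_{\theta/2}$ it gives $\psi(\theta)\le\psi(\theta/2)+C_1\theta$. By iteration, $\psi(\theta)\le2C_1\theta$. Assertion (iii) now provides $C_2$ and $t_0$, independent of $v$, such that for each $t\in(0,t_0]$,
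\[
\varphi_v\le C_2t^2\quad\text{on some ball }\B[z;t]\text{ with }\|z\|\le2 .
\]

Take distinct $v_1,v_2\in F^\circ$ with midpoint $y$, and put $e=(v_1-v_2)/\|v_1-v_2\|$. Let $v$ be a point of $\operatorname{bd}(F^\circ)$ nearest to $y$, and let $s=\|y-v\|$. With $z$ as above,
\[
t\|v_1-v_2\|-4s\le\ip{v_1-v}{z+te}+\ip{v_2-v}{z-te}\le2C_2t^2 .
\]
Choose $t=c'\|v_1-v_2\|$, where $c'=\min\{t_0/(2\kappa),1/(4C_2)\}$. This gives $s\ge c'\|v_1-v_2\|^2/8$. Since $\B[y;s]\subset F^\circ$, we have $\varphi_{v_1}+\varphi_{v_2}=2\varphi_y\ge2s\|\cdot\|$. So \eqref{star} holds, and Lemma~\ref{curv}(i) applies.

\textbf{Step 2: $\rho$ is $2$-convex.} Let $\xi,e$ be orthonormal, and consider the arc $\{\xi\cos s+e\sin s\mid\tau\le s\le\pi-\tau\}$. The function $\ip{\nabla\rho(\cdot)}{\xi}$ is at least $1/2$ at one end of the arc and at most $-1/2$ at the other. For $\theta\in(0,1]$, divide the arc into at most $5/\theta$ pieces of length at most $\theta$. The endpoints $u,u'$ of some piece satisfy
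\[
\|u-u'\|\le\theta,\qquad\|v-v'\|\ge\theta/5,\qquad\text{where }v=\nabla\rho(u),\ v'=\nabla\rho(u').
\]
For small $r>0$, let $a$ consist of the pairs $(-ru,u)$, $(-ru',u')$ and $(-\xi,\xi)$. Obtain $b$ by moving $-ru'$ to $-ru$. Then $0\in W(a)$ and $\diam(a)\le2$. The points $u,\pm\xi$ bound $\sigma(a)$ below in terms of $\kappa$. By the hypothesis and Remark~\ref{scale}, there is $\bar x\in W(b)$ with $\|\bar x\|\le C_3(r\theta)^{2/3}$, where $C_3$ depends only on $F$. Choose $\theta$ so that $r=8C_3^3\theta^2$. Then $\|\bar x\|\le r/2$.

Up to a constant, the objective at $b$ is
\[
\varphi_v(x+ru)+\varphi_{v'}(x+ru)+\varphi_v(u-x)+\varphi_{v'}(u'-x)+D(\xi,x).
\]
By~\eqref{star}, its value at $\bar x$ is at least $\mu\theta^2r/50$. At $x=-ru$ the first three terms vanish, and the fourth is at most $\varphi_{v'}(u'+r(u-u'))\le\beta r^2\theta^2$. Hence there are $c''>0$ and $r_0\in(0,1/2]$, depending only on $F$, such that $D(\xi,ru)\ge c''r^2$ for $r\le r_0$.

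Write $u=\xi\cos s+e\sin s$. Then
$\xi\pm ru=(\frac12\pm r\cos s)\xi+\frac12(\xi\pm2r\sin s\,e)$.
By sublinearity, and because $t\mapsto D(\xi,te)$ is nondecreasing on $[0,\infty)$, we get $D(\xi,ru)\le\frac12D(\xi,2re)$. Thus $D(\xi,te)\ge c''t^2/2$ for $t\le2r_0$. Monotonicity extends this to $t\le1$ with a smaller constant.
\end{proof}

\section{Stability analysis of global and local solution mappings}\label{sec6}

We return to problem~\eqref{GMWP} with any number $k$ of centers, and $F$ need not be symmetric. For $I'\subset I$, let $a_{I'}=(a^i)_{i\in I'}$. The first theorem adds rates to \cite[Theorem~4.6]{HLNY} for the two classes of Section~\ref{sec3}.

\begin{theorem}\label{global}
Suppose that either $F$ is a polytope and $\nu=1$, or $\rho$ is $2$-smooth and $p$-convex and $\nu=2/(p+1)$. If $a$ contains at least $k$ distinct points, there is $C$ such that for every $b$ near $a$ and every $y\in S(b)$, some $x\in S(a)$ satisfies $\|x-y\|_\infty\le C\|a-b\|_\infty^\nu$. For polytopes one can take $C=L_F$.
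\end{theorem}

\begin{proof}
For a partition $\pi=(I_1,\dots,I_k)$ of $I$, with empty classes allowed, put $V_\pi(a)=\sum_j\min_z\sum_{i\in I_j}\rho(z-a^i)$. Call $\pi$ optimal at $a$ if it minimizes $V_\pi(a)$. Then $x\in S(a)$ if and only if, for some optimal $\pi$, one has $x^j\in W(a_{I_j})$ for all nonempty $I_j$.

The finitely many functions $V_\pi$ are continuous. So, for $b$ near $a$, each partition optimal at $b$ is optimal at $a$. Such a partition has no empty class. Otherwise $k-1$ centers would attain the optimal value at $a$, and placing the last center at a demand point different from all of them would lower the cost. It remains to apply Theorem~\ref{poly} or Theorem~\ref{holder}(ii) to each class.
\end{proof}

\begin{Definition}
Let $\lambda,\gamma>0$. A solution $x\in S_{loc}(a)$ is \textit{$(\lambda,\gamma)$-regular} if $I$ has a partition into nonempty classes $I_1,\dots,I_k$ such that each $a_{I_j}$ is $\lambda$-regular and
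\begin{equation}\label{margin}
\rho(x^l-a^i)\ge\rho(x^j-a^i)+\gamma\quad\text{whenever }i\in I_j\text{ and }l\ne j .
\end{equation}
\end{Definition}

Such a solution satisfies conditions (i) and (ii) of \cite[Theorem~5.7]{HLNY}. The next theorem shows that the gap of Corollary~\ref{gap} persists for these solutions.

\begin{theorem}\label{local}
Let $k\ge1$ and $\delta\in(0,1]$, and let $\lambda_0,c$ be as in Theorem~\ref{main}.
\begin{enumerate}[\rm(i)]
\item If $x\in S_{loc}(a)$ is $(\lambda,\gamma)$-regular, $\|a-b\|_\infty\le\delta$ and $2\kappa(\delta+\omega_{F,\lambda}(\delta))<\gamma$, then some $y\in S_{loc}(b)$ satisfies $\|x-y\|_\infty\le\omega_{F,\lambda}(\delta)$.
\item For every $\gamma>0$ there are $m$ and $a,b\in\R^{nm}$, each consisting of pairwise distinct points, such that $\|a-b\|_\infty\le\delta$, every $x\in S(a)$ is $(\lambda_0,\gamma)$-regular, and
\[
\|x-y\|_\infty\ge c\,g_F(\delta)\quad\text{for all }x\in S(a),\ y\in S_{loc}(b).
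\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use an observation from \cite[Theorem~3.9]{LNTV}. If a point $x$ satisfies~\eqref{margin} with a positive margin, then near $x$ the objective is the sum of $k$ convex single-center objectives. Hence $x\in S_{loc}(a)$ if and only if $x^j\in W(a_{I_j})$ for all $j$. Moving the demand points by at most $\delta$ and the centers by at most $h$ reduces the margin by at most $2\kappa(\delta+h)$.

(i) Choose $y^j\in W(b_{I_j})$ within distance $\omega_{F,\lambda}(\delta)$ of $x^j$. The margin stays positive, so $y\in S_{loc}(b)$.

(ii) We may assume that $\gamma>4\kappa$. Take tuples $\hat a,\hat b$ from Theorem~\ref{main} and a unit vector $e$. Let $a$ and $b$ be the unions of the translates $\hat a+jTe$ and $\hat b+jTe$, $j\in J$, where $T$ is large. The optimal value at $a$ is bounded independently of $T$. So, in a global solution $x$, every demand point has a center within a bounded distance. For large $T$, each translate therefore has exactly one center near it, and~\eqref{margin} holds. After relabeling, $x^j\in W(\hat a)+jTe$.

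Let $y\in S_{loc}(b)$. If $\|x-y\|_\infty\ge1$, there is nothing to prove. Otherwise the margin at $(b,y)$ is positive, so $y^j\in W(\hat b)+jTe$. Theorem~\ref{main} gives $\|x^j-y^j\|\ge c\,g_F(\delta)$.
\end{proof}

\section{Conclusions}\label{sec7}

For estimates on regular data that are uniform in the number of demand points, polytopes are the only unit balls with a rate better than $\delta^{2/3}$. Among all other unit balls, the Euclidean ball has the best possible order of stability. For norms the gap appears with $4n+2$ points, while for asymmetric Minkowski functions we make no claim about a fixed number of points. It would be interesting to describe the nondifferentiable or asymmetric Minkowski functions with the rate $\delta^{2/3}$, and to find the least possible growth of $L_F$ with the number of facets.

\end{document}
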